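# The Maximum Principle with Pathwise State Constraints for Fully Coupled Forward-Backward Stochastic Systems with Jumps: $L^{1+\delta}$ Multipliers under a Uniform Inward Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of a fully coupled forward-backward stochastic system with jumps whose diffusion and jump coefficients are invertible in the controls. The terminal state must lie in a closed set, and the state must satisfy finitely many smooth inequalities at all times, almost surely. No convexity is required. Under a uniform inward condition with margin $\kappa$, we prove a maximum principle whose multipliers are adapted increasing processes with a finite moment of order $1+\kappa/(24L)$, where $L$ is a Lipschitz constant of the system. Two linear quadratic examples with random data show that the gain of integrability has the right order in $\kappa$, and that without uniformity there may be no nonzero multiplier at all.

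## 1. Introduction

A fund that guarantees a minimal wealth must often honor the guarantee at every date, even just after a crash. Similarly, the continuation utility in a long-term contract must never fall below the value of leaving. Wealth follows a forward equation and recursive utility follows a backward stochastic differential equation (BSDE). Such models therefore lead to forward-backward systems with jumps whose whole paths are constrained.

The maximum principle for forward-backward systems goes back to Peng [1]. For systems with jumps, see Tang and Li [2], Øksendal and Sulem [3], and Shi [4]. Almost sure terminal constraints can be treated by the terminal perturbation method of El Karoui, Peng, and Quenez [5] and Ji and Zhou [6], which takes the terminal state as the control. Ji and Wei [7] extended it to fully coupled systems, and Wei [8, Theorem 7] added jumps. Later work covers quadratic generators [9] and mean field games [10]. In [6–10] the constraint acts only at the terminal time and the target is convex. The nonconvex case is left open in [8, Remark 2].

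Constraints at all times raise a further difficulty. For deterministic systems their multiplier is a measure on the time interval [11]. In the stochastic case the cone of nonpositive processes has interior points in the essential supremum norm, but not in the $L^p$ norms with $p<\infty$. Direct separation thus gives only a finitely additive multiplier. In convex stochastic programming, relatively complete recourse yields multipliers in $L^1$ [12, 13]. El Karoui and Meziou [14] solved the problem of a martingale above a floor. Bo, Wang, and Yu [15] study pathwise constraints for forward mean-field systems with a convex control set through an abstract Fritz John rule.

Our main result, Theorem 12, strengthens [8, Theorem 7]. It admits nonconvex constraints on both state components at all times. Under a uniform inward condition, their multipliers are countably additive and have a moment of order strictly greater than one. The theorem also allows any closed terminal set and an additional control of bounded effect with values in any Polish space. It uses one cost multiplier where [8] uses three. As in [8], the noise coefficients are assumed invertible in the controls. The inward condition is void when there are no running constraints.

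The main step is Theorem 8. The inward condition is a hypothesis in $L^\infty$, but we show that it allows a small violation of the constraints to be repaired at a cost proportional to its $L^p$ norm, for a finite $p$. For this we multiply the inward direction by a slowly varying process, the martingale form of the weights of Coifman and Rochberg [16]. Separation can then be carried out in $L^p$. To our knowledge, this estimate and the resulting integrability of the multipliers are new.

Section 2 formulates the problem and proves the variational inequality and the maximum principle. Section 3 treats linear quadratic models, including the two examples on sharpness.

## 2. Preliminaries

Let $B$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent Poisson random measure on $\mathbb R_+\times E$ with intensity $dt\,\lambda(de)$, where $\lambda$ is a $\sigma$-finite measure on a Borel subset $E$ of a Euclidean space. Its compensated measure is $\tilde\mu$. We use the augmented filtration $(\mathcal F_t)_{t\le T}$ of $(B,\mu)$, take $\mathcal F=\mathcal F_T$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We need the following spaces:

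- $\mathcal S^r$, the adapted càdlàg processes whose supremum is in $L^r$;
- $\mathcal M^2$, the predictable processes that are square integrable for $dt\otimes P$;
- the Hilbert space $\mathbb H=\mathbb R^{n+m}\times\mathbb R^{(n+m)\times d}\times L^2_\lambda(\mathbb R^{n+m})$.

Inside coefficients, càdlàg states are read as their left limits. The constant $C$ may change from line to line. Consider the BSDE
$$X(t)=\Xi+\int_t^TF(s,\Theta(s))\,ds-\int_t^TZ\,dB-\int_t^T\!\!\int_EU\,d\tilde\mu,\qquad\Theta=(X,Z,U).\tag{1}$$

**Lemma 1.** *Let $\Xi\in L^2$, and let $F$ be predictable and uniformly Lipschitz on $\mathbb H$, with $F(\cdot,0)\in\mathcal M^2$. Then (1) has a unique solution with $X\in\mathcal S^2$ and $Z,U\in\mathcal M^2$. Moreover,*
$$\mathbb E_t\Big[\sup_{s\ge t}|X(s)|^2+\int_t^T|\Theta|^2ds\Big]\le C\,\mathbb E_t\Big[|\Xi|^2+\Big(\int_t^T|F(s,0)|\,ds\Big)^2\Big],$$
*where $C$ depends only on $T$ and the Lipschitz constant.*

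*Proof.* For existence and uniqueness see [2, 17]. Put $R=\int_t^T|F(s,0)|ds$. Itô's formula for $e^{\beta s}|X(s)|^2$, with $\beta$ large, gives
$$\mathbb E\int_t^T|\Theta|^2ds\le C\,\mathbb E\big[|\Xi|^2+R\sup_{s\ge t}|X(s)|\big].$$
Doob's inequality bounds $\mathbb E\sup_{s\ge t}|X(s)|^2$ by $C\,\mathbb E[|\Xi|^2+R^2+\int_t^T|\Theta|^2ds]$. Young's inequality now gives the estimate in expectation. For the conditional form, multiply the equation by the indicator of a set in $\mathcal F_t$. $\square$

### 2.1. Problem Formulation

With $\Pi=(x,y,z,k)$, $x\in\mathbb R^n$, and $y\in\mathbb R^m$, the control system is
$$\begin{aligned}
dx&=\bar b(t,\Pi,u,v,\alpha)\,dt+\bar\sigma(t,\Pi,u,\alpha)\,dB+\int_E\bar h(t,\Pi,v,\alpha)(e)\,\tilde\mu(dt\,de),\\
dy&=-\bar g(t,\Pi,u,v,\alpha)\,dt+z\,dB+\int_Ek(t,e)\,\tilde\mu(dt\,de),\\
x(0)&=x_0,\qquad y(T)=\Phi(x(T)).
\end{aligned}\tag{2}$$
The controls $u,v\in\mathcal M^2$ take values in $\mathbb R^{n\times d}$ and $L^2_\lambda(\mathbb R^n)$. The control $\alpha$ is predictable with values in a Polish space $A$. We require $x,y\in\mathcal S^2$ and $z,k\in\mathcal M^2$. The cost is
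$$\mathbb E\Big[\int_0^T\bar l(t,\Pi,u,v,\alpha)\,dt+\psi(x(T))\Big]+\gamma(y(0)).$$
The running coefficients are predictable in $(t,\omega)$, $\Phi$ and $\psi$ may depend on $\omega$, and all of them are jointly measurable.

**Problem I.** Minimize the cost over all controls and corresponding solutions of (2) such that, almost surely,
$$x(T)\in K,\qquad c_i(t,x(t),y(t))\le0\quad\text{for all }t\in[0,T],\ i=1,\dots,I.\tag{3}$$

### 2.2. Backward Formulation

We follow the transformation used in [6, 8].

**(H1)** For fixed values of the other arguments, $u\mapsto\bar\sigma$ is a bijection of $\mathbb R^{n\times d}$ and $v\mapsto\bar h$ is a bijection of $L^2_\lambda(\mathbb R^n)$. These maps and their inverses are jointly measurable and have linear growth, uniformly in $(t,\omega,\alpha)$.

Put $X=(x,y)$, $Z=(\bar\sigma,z)$, and $U=(\bar h,k)$. Substituting the inverse maps in $(-\bar b,\bar g)$ and $\bar l$ gives functions $f(t,\theta,\alpha)$ and $l(t,\theta,\alpha)$ of $\theta\in\mathbb H$.

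**(H2)** The functions $f,l$ are Gâteaux differentiable in $\theta$, and their derivatives in each fixed direction are continuous in $\theta$. The functions $\Phi,\psi,\gamma$ are $C^1$. Uniformly in all arguments,
$$\begin{gathered}
|f(t,0,\alpha)|+|l(t,0,\alpha)|+|\Phi(0)|+|\psi(0)|+|Df|+|\Phi_x|\le C,\\
|Dl|\le C(1+|\theta|),\qquad|\psi_x|\le C(1+|x|),\\
|f(t,\theta,\alpha)-f(t,\theta,\alpha')|+|l(t,\theta,\alpha)-l(t,\theta,\alpha')|\le C.
\end{gathered}$$

**(H3)** The set $K(\omega)$ is nonempty and closed, and the distance $d_K(x)$ is measurable for each $x$. Each $c_i(t,X)$ is adapted and $C^1$ in $X$, with $|\nabla c_i|\le C$. For the topology of locally uniform convergence, $t\mapsto(c_i,\nabla c_i)(t,\cdot)$ is càdlàg and jumps only at jump times of $\mu$.

It is convenient to allow *mixtures* $\nu(t)=\sum_j\beta_j(t)\delta_{\alpha_j(t)}$. Here the sum is finite, $\alpha_j$ and $\beta_j\ge0$ are predictable, and $\sum_j\beta_j=1$. Functions of $\alpha$ are extended to mixtures by integration.

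From now on a *control* is a pair $a=(\xi,\nu)$ with $\xi\in L^2$. It is *ordinary* if $\nu=\delta_\alpha$, which we identify with $\alpha$. Let $\Theta^a$ solve (1) with $\Xi=(\xi,\Phi(\xi))$ and $F=f(t,\theta,\nu(t))$, and set
$$J(a)=\mathbb E\Big[\int_0^Tl(t,\Theta^a,\nu)\,dt+\psi(\xi)\Big]+\gamma(y^a(0)),\qquad c_i^a(t)=c_i(t,X^a(t)).$$
By (H1) and Lemma 1, Problem I is equivalent to the following one.

**Problem II.** Minimize $J(a)$ over ordinary controls with $\xi\in K$, $c_i^a\le0$ for all $i$, and $x^a(0)=x_0$.

*Remark 2.* The problem of [8] is the case where $A$ is a point, $K$ is convex, and $c_i\equiv-2$. We need no monotonicity condition, since the minimum is taken over all solutions of (2).

Fix an optimal control $a^*=(\xi^*,\alpha^*)$, and mark quantities along it by a star. Let $|\nu-\nu'|=\sup_{A'}|\nu(A')-\nu'(A')|$, and define
$$D_t(a,a')=|\xi-\xi'|+\frac1T\int_t^T|\nu(s)-\nu'(s)|\,ds,\qquad\mathbf d(a,a')=\|D_0(a,a')\|_\infty.$$
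Lemma 1 gives
$$\mathbb E_t\Big[\sup_{s\ge t}|X^a-X^{a'}|^2+\int_t^T|\Theta^a-\Theta^{a'}|^2ds\Big]\le C\,\mathbb E_t\big[D_t(a,a')^2\big].\tag{4}$$
We may therefore fix $L>0$ such that, for all $a,a',t,i$,
$$|c_i^a(t)-c_i^{a'}(t)|\le L\big(\mathbb E_t[D_t(a,a')^2]\big)^{1/2}.\tag{5}$$
For $a,a'$ within $\mathbf d$-distance $1$ of $a^*$, (4) and (H2) also give
$$|x^a(0)-x^{a'}(0)|+|J(a)-J(a')|\le C\|D_0(a,a')\|_2.\tag{6}$$

Next put
$$\varpi_r(\zeta)=\sup\big\{s^{-1}\big(d_K(x+s\zeta)-d_K(x)\big)^+:\ |x-\xi^*|<r,\ 0<s<r\big\}.$$
Rational $x$ and $s$ suffice, so $\varpi_r$ is measurable in $(\omega,\zeta)$. Clarke's tangent cone [18] is
$$T_K(\xi^*)=\{\zeta:\varpi_r(\zeta)\to0\text{ as }r\downarrow0\}.$$
Let $\mathcal T$ be the set of bounded random vectors $\zeta$ with $\|\varpi_r(\zeta)\|_\infty\to0$. It is a convex cone, as one sees by splitting an increment in the direction $\zeta+\zeta'$ into two. If $K$ is convex and $\xi\in K$, convexity of $d_K$ gives $\varpi_r(\xi-\xi^*)\le r$ for $r\le1$. In that case $K-\xi^*\subset T_K(\xi^*)$, and $\xi-\xi^*\in\mathcal T$ whenever it is bounded.

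A *variation* is a pair $(\zeta,\nu)$ with $\zeta\in\mathcal T$ and $\nu$ a mixture. The uniform inward condition reads as follows.

**(H4)** There are a variation $(\zeta^\circ,\nu^\circ)$ with $|\zeta^\circ|\le1$ and constants $\kappa\in(0,L]$, $r\in(0,1]$ with the following property. If $a=(\xi,\nu)$ satisfies $\mathbf d(a,a^*)\le r$ and $0\le s\le r$, then $a[s]=(\xi+s\zeta^\circ,(1-s)\nu+s\nu^\circ)$ satisfies, for all $t$ and $i$,
$$c_i^{a[s]}(t)\le c_i^a(t)-\kappa s\quad\text{a.s. on }\{c_i^*(t)\ge-r\}.$$

This variation need not preserve $x(0)$. Proposition 4 and Remark 5 give ways to check (H4).

### 2.3. Variational Equation

For a variation $(\zeta,\nu)$, put $\Delta f=f(t,\Theta^*,\nu)-f(t,\Theta^*,\alpha^*)$ and define $\Delta l$ likewise. The variational equation for $\hat\Theta=(\hat X,\hat Z,\hat U)$, with $\hat X=(\hat x,\hat y)$, is
$$d\hat X=-(Df^*\hat\Theta+\Delta f)\,dt+\hat Z\,dB+\int_E\hat U\,d\tilde\mu,\qquad\hat X(T)=(\zeta,\Phi_x(\xi^*)\zeta).\tag{7}$$
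Set $\hat c_i(t)=\langle\nabla c_i(t,X^*(t)),\hat X(t)\rangle$ and
$$\hat J=\mathbb E\Big[\int_0^T(Dl^*\hat\Theta+\Delta l)\,dt+\langle\psi_x(\xi^*),\zeta\rangle\Big]+\langle\gamma_y(y^*(0)),\hat y(0)\rangle.$$
These quantities are affine in $(\zeta,\nu)$. By Lemma 1, $\hat X$, $\hat c_i$, and $\mathbb E_t\int_t^T|\hat\Theta|^2ds$ are bounded.

**Lemma 3.** *Assume (H2) and (H3). Let $a_j=(\xi_j,\alpha_j)$ be ordinary controls with $\mathbf d(a_j,a^*)\to0$. Let $\rho_j\in(0,1]$ tend to $0$, let $\|\zeta_j-\zeta\|_\infty\to0$, and put*
$$\tilde a_j=(\xi_j+\rho_j\zeta_j,\ (1-\rho_j)\alpha_j+\rho_j\nu).$$
*Then*
$$\frac{x^{\tilde a_j}(0)-x^{a_j}(0)}{\rho_j}\to\hat x(0),\qquad\frac{J(\tilde a_j)-J(a_j)}{\rho_j}\to\hat J,\qquad\sup_t\Big|\frac{c_i^{\tilde a_j}-c_i^{a_j}}{\rho_j}-\hat c_i\Big|\to0,$$
*the last convergence holding in every $L^p$ with $p<\infty$.*

*Proof.* The quotient $Q_j=(\Theta^{\tilde a_j}-\Theta^{a_j})/\rho_j$ solves a linear BSDE with generator $\overline{Df}_j\theta+\varphi_j$, where
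$$\overline{Df}_j=\int_0^1Df(t,\Theta^{a_j}+\tau\rho_jQ_j,\alpha_j)\,d\tau,\qquad\varphi_j=f(t,\Theta^{\tilde a_j},\nu)-f(t,\Theta^{\tilde a_j},\alpha_j).$$
Hence $Q_j-\hat\Theta$ solves a linear BSDE with the same linear part and with source
$$(\overline{Df}_j-Df^*)\hat\Theta+\varphi_j-\Delta f.\tag{8}$$
By (4), both states tend to $\Theta^*$ in $\mathcal M^2$. Also $(dt\otimes P)(\alpha_j\ne\alpha^*)\to0$. So (8) tends to zero in measure, and it is dominated by $C(1+|\hat\Theta|)$. The terminal value of $Q_j-\hat\Theta$ tends to zero boundedly. By Lemma 1, $Q_j\to\hat\Theta$ in $\mathcal M^2$, and its first component converges in $\mathcal S^2$.

The same expansion applies to $l$. The squares $|\overline{Dl}_j|^2\le C(1+|\Theta^{a_j}|^2+|\Theta^{\tilde a_j}|^2)$ are uniformly integrable, so $\overline{Dl}_jQ_j\to Dl^*\hat\Theta$ in $L^1(dt\otimes P)$. The other terms of the cost converge by dominated convergence.

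Finally, the quotients of the $c_i$ are uniformly bounded by (5). They converge uniformly in $t$, in probability, because (H3) makes the family $\{\nabla c_i(t,\cdot)\}_{t\le T}$ equicontinuous on compact sets for each $\omega$. $\square$

For smoother data, (H4) follows from the usual linearized condition along the optimal trajectory.

**Proposition 4.** *Assume (H2) and (H3). Suppose that $Df$ (in operator norm), $\Phi_x$, and $\nabla c_i$ are uniformly continuous in the state, uniformly in the other arguments. Suppose that for some $\kappa\in(0,L]$ and $r>0$, a variation $(\zeta^\circ,\nu^\circ)$ with $|\zeta^\circ|\le1$ satisfies $\hat c_i\le-2\kappa$ on $\{c_i^*\ge-r\}$ for every $i$. Then (H4) holds with this $\kappa$ and a smaller $r$.*

*Proof.* Let $a=(\xi,\nu)$, with $\mathbf d(a,a^*)\le r'$ and $0<s\le r'\le1$. Form the quotient $Q=(\Theta^{a[s]}-\Theta^a)/s$ as above, and put
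$$S=|\Theta^a-\Theta^*|+|\Theta^{a[s]}-\Theta^*|+|\nu-\alpha^*|.$$
For each $\varepsilon>0$, the source corresponding to (8) is at most $(\varepsilon+C_\varepsilon S)(1+|\hat\Theta|)$. By (4), $\mathbb E_t\int_t^TS^2\le Cr'$.

If $g\ge0$ is predictable and $\mathbb E_t\int_t^Tg\le M$ for all $t$, then
$$\mathbb E_t\Big(\int_t^Tg\Big)^2=2\,\mathbb E_t\int_t^Tg(\tau)\,\mathbb E_\tau\Big[\int_\tau^Tg\Big]d\tau\le2M^2.$$
Apply this to $S^2$ and to $(1+|\hat\Theta|)^2$. The Cauchy–Schwarz inequality gives $\mathbb E_t\big(\int_t^TS(1+|\hat\Theta|)\big)^2\le Cr'$.

The terminal value of $Q-\hat\Theta$ tends to zero uniformly with $r'$. By Lemma 1, the first component of $Q-\hat\Theta$ is therefore uniformly small if we choose first $\varepsilon$ and then $r'$ small. Thus $s^{-1}(c_i^{a[s]}-c_i^a)$ is within $\kappa$ of $\hat c_i$ for small $r'$. $\square$

*Remark 5.* (a) Under the smoothness of Proposition 4, let $A$ be a point, $f$ and $\Phi$ affine, and $K$ and $c_i$ convex. Then (H4) follows from Slater's condition: some $\xi^\circ\in K$ with $\xi^\circ-\xi^*$ bounded has $c_i^{\xi^\circ}\le-\varepsilon<0$ for all $i$. Indeed, the direction $\xi^\circ-\xi^*$ gives $\hat c_i\le c_i^{\xi^\circ}-c_i^*$.

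(b) Let $n=1$, $K=[0,\infty)$, and $c=S(t)-x$. Suppose that the first component of $f$ does not depend on $(y,z,k)$ and that its gradient in the jump variable is at least $-1$. Then (H4) always holds, with $(\zeta^\circ,\nu^\circ)=(1,\alpha^*)$. Indeed, the quotient of $x$ solves a scalar linear BSDE with terminal value $1$, a nonnegative Doléans-Dade exponential, and a source whose absolute value has time integral at most $Cr$. It is therefore at least $e^{-CT}-Cr$.

### 2.4. Restoration of the Constraints

We first replace mixtures by ordinary controls, with an error that is uniform in $\omega$. The selection rule is the extremal shift of Krasovskii and Subbotin [19].

**Lemma 6.** *Assume (H2) and (H3). Let $a=(\xi,\nu)$ be a control, $\tilde a=(\tilde\xi,\tilde\alpha)$ an ordinary control, and $\varepsilon>0$. There is an ordinary control $a'=(\xi,\alpha')$ such that*
$$\max_i\sup_t|c_i^{a'}-c_i^a|\le\varepsilon\ \text{ a.s.},\qquad\mathbf d(a',\tilde a)\le\mathbf d(a,\tilde a)+\varepsilon,$$
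$$|x^{a'}(0)-x^a(0)|+|J(a')-J(a)|\le\varepsilon.$$

*Proof.* Write $\nu=\sum_j\beta_j\delta_{\alpha_j}$ and put
$$G(t,\alpha)=\big(f(t,\Theta^a,\alpha),\ l(t,\Theta^a,\alpha),\ 1_{\{\alpha\ne\tilde\alpha(t)\}}\big),\qquad g_j=G(t,\alpha_j)-G(t,\nu).$$
The $g_j$ are bounded by (H2), and $\sum_j\beta_jg_j=0$.

Divide $[0,T]$ into $M$ equal intervals. We define an index $j(t)$ and the process $R(t)=\int_0^tg_{j(s)}(s)\,ds$ recursively. On an interval $(t',t'']$, let $j(t)$ be the least index with $\langle R(t'),g_j(t)\rangle\le0$. Then $|R(t)|^2\le|R(t')|^2+CM^{-2}$ there, so $\sup_t|R(t)|^2\le C/M$. Put $\alpha'(t)=\alpha_{j(t)}(t)$, which is predictable.

Write $R=(R_1,R_2,R_3)$ according to the three entries of $G$. The process $\Theta^{a'}-\Theta^a+(R_1,0,0)$ solves (1) with terminal value $R_1(T)$ and generator
$$f\big(t,\Theta^a+\theta-(R_1,0,0),\alpha'\big)-f(t,\Theta^a,\alpha').$$
Lemma 1 gives $\sup_t|X^{a'}-X^a|^2\le C/M$ a.s. and $\mathbb E\int_0^T|\Theta^{a'}-\Theta^a|^2dt\le C/M$.

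The expected running costs differ by
$$\mathbb E\int_0^T[l(t,\Theta^{a'},\alpha')-l(t,\Theta^a,\alpha')]\,dt+\mathbb ER_2(T),$$
which tends to zero as $M\to\infty$. Finally, $D_0(a',\tilde a)=D_0(a,\tilde a)+R_3(T)/T$. Take $M$ large. $\square$

The next lemma describes the weight. It is a small power of a maximal function, as in [16].

**Lemma 7.** *Let $q\ge6$, let $W>0$ be a bounded random variable, and put $w(t)=(\sup_{s\le t}\mathbb E_s[W^q])^{1/q}$. Then*
$$\mathbb E_t\big[(w(T)-w(t))^2\big]\le\frac4{q^2}\,w(t)^2,\qquad\|w(T)\|_{2q}\le2\|W\|_{2q},\qquad w(T)\le\|W\|_\infty.$$

*Proof.* For $z>1$, the conditional maximal inequality gives
$$P\big(w(T)>zw(t)\mid\mathcal F_t\big)\le\frac{\mathbb E_t[W^q]}{z^qw(t)^q}\le z^{-q}.$$
The first claim follows, since
$$\int_1^\infty2(z-1)z^{-q}dz=\frac2{(q-1)(q-2)}\le\frac4{q^2}.$$
The second follows from Doob's $L^2$ inequality for $\mathbb E_t[W^q]$, and the third is clear. $\square$

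From now on, put
$$p=\frac{24L}\kappa,\qquad V(a)=\max_i\sup_{t\le T}c_i^a(t)^+.$$

**Theorem 8.** *Assume (H2)–(H4). There is $r_0>0$ with the following property. Let $a=(\xi,\nu)$ satisfy $\xi\in K$ and $\mathbf d(a,a^*)\le r_0$, and let $0<\varepsilon\le r_0$. Then there is a control $\bar a=(\bar\xi,\bar\nu)$ with $\bar\xi\in K$ and $c_i^{\bar a}\le-\varepsilon$ for all $i$, such that*
$$\|D_0(a,\bar a)\|_p\le\frac{12}\kappa\|V(a)+\varepsilon\|_p,\qquad\mathbf d(a,\bar a)\le\frac6\kappa\|V(a)+\varepsilon\|_\infty.\tag{9}$$

*Proof.* Let $q=p/2=12L/\kappa\ge12$ and $r_1=2(L+1)r_0/\kappa$, so that $r_1\ge r_0$. Choose $r_0$ so small that
$$r_1\le r,\qquad4Lr_1+r_0\le r,\qquad\|\varpi_{2r_1}(\zeta^\circ)\|_\infty\le1/q.$$
Apply Lemma 7 to $W=2(V(a)+\varepsilon)/\kappa$. By (5), $V(a)\le Lr_0$. Since $c_i^a(t)$ is $\mathcal F_t$-measurable,
$$\frac2\kappa\big(c_i^a(t)^++\varepsilon\big)\le w(t)\le r_1.\tag{10}$$

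Let $\bar\xi$ be a measurable nearest point of $K$ to $\xi+w(T)\zeta^\circ$ (see [20] for measurable selections), and let
$$\bar\nu(t)=(1-w(t-))\nu(t)+w(t-)\nu^\circ(t).$$
Since $\xi\in K$, the bound on $\varpi_{2r_1}$ gives $|\bar\xi-\xi-w(T)\zeta^\circ|\le w(T)/q$. Hence $D_0(a,\bar a)\le3w(T)$, and Lemma 7 yields (9). In particular $\mathbf d(\bar a,a^*)\le4r_1$.

Fix $t$ and $i$. On $\{c_i^*(t)<-r\}$, (5) gives $c_i^{\bar a}(t)\le-r+4Lr_1\le-\varepsilon$.

On the complement we compare $\bar a$ with $a[s]$, for rational $s\in[0,r]$. As $w$ is nondecreasing,
$$D_t(\bar a,a[s])\le\Big(2+\frac1q\Big)(w(T)-w(t))+\frac{w(t)}q+2|w(t)-s|.$$
By Lemma 7, the conditional $L^2$ norm of the right side is at most $6w(t)/q+2|w(t)-s|$. Now use (5), (H4), and $6L/q=\kappa/2$. Almost surely on $\{c_i^*(t)\ge-r\}$, for all such $s$ simultaneously,
$$c_i^{\bar a}(t)\le c_i^a(t)-\kappa s+\frac\kappa2w(t)+2L|w(t)-s|.$$
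For each $\omega$, let $s\to w(t)$. By (10),
$$c_i^{\bar a}(t)\le c_i^a(t)-\frac\kappa2w(t)\le-\varepsilon.$$
This holds almost surely for all rational $t$ and for $t=T$. By right continuity it holds for all $t$. $\square$

### 2.5. Variational Inequality

As in [6, 8], the initial constraint is handled by Ekeland's principle.

**Lemma 9** (Ekeland [21]). *Let $\Psi\ge0$ be continuous on a complete metric space $(\mathcal U,\mathbf d)$, and let $\Psi(a^*)\le\varepsilon^2$ with $\varepsilon>0$. There is $a_\varepsilon$ with $\Psi(a_\varepsilon)\le\varepsilon^2$ and $\mathbf d(a_\varepsilon,a^*)\le\varepsilon$ such that $\Psi(a)\ge\Psi(a_\varepsilon)-\varepsilon\mathbf d(a,a_\varepsilon)$ for all $a\in\mathcal U$.*

Write $\underline c_i=\max(c_i^*,-1)$.

**Theorem 10.** *Assume (H2)–(H4). There are $h_0\in\mathbb R^n$ and $h_1\ge0$ with $|h_0|^2+h_1^2=1$, and a constant $C_*$, such that every variation satisfies*
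$$\langle h_0,\hat x(0)\rangle+h_1\hat J+C_*\Big\|\max_i\sup_t\big(\hat c_i(t)+\underline c_i(t)\big)^+\Big\|_p\ge0.\tag{11}$$

*Proof.* Let $\mathcal U$ consist of the ordinary controls with $\xi\in K$, $c_i^a\le0$ for all $i$, and $\mathbf d(a,a^*)\le1$. This space is complete. Indeed, along a sequence with summable successive distances, the terminal values converge uniformly and the controls $\alpha$ are eventually constant at almost every $(t,\omega)$. The resulting pair is the $\mathbf d$-limit, and it satisfies the constraints by (5) and the closedness of $K$.

On $\mathcal U$ define
$$\Psi_j(a)=\Big(|x^a(0)-x_0|^2+\big[(J(a)-J(a^*)+j^{-2})^+\big]^2\Big)^{1/2}.$$
It is continuous by (6) and strictly positive by optimality. Let $a_j=(\xi_j,\alpha_j)$ be given by Lemma 9 with $\varepsilon=1/j$. Along a subsequence, the unit vectors
$$(h_0^j,h_1^j)=\frac{\big(x^{a_j}(0)-x_0,\ (J(a_j)-J(a^*)+j^{-2})^+\big)}{\Psi_j(a_j)}$$
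converge to some $(h_0,h_1)$.

Fix a variation $(\zeta,\nu)$ and put $\rho_j=\Psi_j(a_j)/j$. Define $\zeta_j$ by letting $\xi_j+\rho_j\zeta_j$ be a measurable nearest point of $K$ to $\xi_j+\rho_j\zeta$. Since $\zeta\in\mathcal T$, we have $\|\zeta_j-\zeta\|_\infty\to0$. Let $\tilde a_j$ be as in Lemma 3.

Because $c_i^{a_j}\le0$ and $\rho_j\le1$,
$$\rho_j^{-1}c_i^{a_j}\le c_i^{a_j}\le\underline c_i+L/j.$$
Lemma 3 therefore gives
$$\limsup_j\rho_j^{-1}\|V(\tilde a_j)\|_p\le\big\|\max_i\sup_t(\hat c_i+\underline c_i)^+\big\|_p.\tag{12}$$
Also $\|V(\tilde a_j)\|_\infty=O(\rho_j)$ by (5).

For large $j$, apply Theorem 8 to $\tilde a_j$. Then apply Lemma 6 to the result, with reference control $a_j$. In both steps take $\varepsilon=\rho_j^2$. We obtain $a_j'\in\mathcal U$ with $\mathbf d(a_j',a_j)=O(\rho_j)$. By (6) and (9),
$$|x^{a_j'}(0)-x^{\tilde a_j}(0)|+|J(a_j')-J(\tilde a_j)|\le C_*\|V(\tilde a_j)\|_p+O(\rho_j^2),\tag{13}$$
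where $C_*$ does not depend on the variation.

We now use the elementary inequalities $[(s+s')^+]^2\le(s^+)^2+2s^+s'+s'^2$ and $\Psi'-\Psi\le(\Psi'^2-\Psi^2)/(2\Psi)$ for $\Psi>0$. With Ekeland's inequality they give
$$-\frac{\mathbf d(a_j',a_j)}j\le\big\langle h_0^j,x^{a_j'}(0)-x^{a_j}(0)\big\rangle+h_1^j\big(J(a_j')-J(a_j)\big)+\frac{O(\rho_j^2)}{\Psi_j(a_j)}.$$
The left side and the last term are $O(\rho_j/j)$. Divide by $\rho_j$ and let $j\to\infty$. Lemma 3, (12), and (13) yield (11). $\square$

### 2.6. Maximum Principle

The Hamiltonian is
$$H(t,\theta,\alpha,\pi)=\langle\pi,f(t,\theta,\alpha)\rangle+h_1l(t,\theta,\alpha),\qquad\pi=(\pi_1,\pi_2)\in\mathbb R^n\times\mathbb R^m.$$
Let $(H_X,H_Z,H_U)\in\mathbb H$ be its gradient in $\theta$ at $(t,\Theta^*(t),\alpha^*(t),\pi(t-))$. An *increasing process* will mean a finite, right-continuous, nondecreasing process with value $0$ at time $0-$. Given adapted increasing processes $\eta_i$, the adjoint equation is
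$$\begin{aligned}
\pi(t)={}&\big(h_0,\ h_1\gamma_y(y^*(0))\big)+\int_0^tH_X\,ds+\int_0^tH_Z\,dB+\int_0^t\!\!\int_EH_U\,d\tilde\mu\\
&+\sum_i\int_{[0,t]}\nabla c_i(s,X^*(s))\,d\eta_i(s).
\end{aligned}\tag{14}$$
In the last integral, $X^*(s)$ is the actual value and not the left limit.

We use Meyer's representation theorem; see [22, Chapter VII, nos. 2–3 and 65].

**Lemma 11.** *Let $\Lambda$ be a positive linear functional on the bounded, measurable, càdlàg real processes on $[0,T]$, adapted or not. Suppose that $\Lambda(W_j)\to0$ whenever the $W_j$ are uniformly bounded and $\sup_t|W_j(t)|\to0$ a.s. Then there are integrable increasing processes $\eta',\eta''$, not necessarily adapted, such that*
$$\Lambda(W)=\mathbb E\Big[\int_{[0,T]}W(t)\,d\eta'(t)+\int_{(0,T]}W(t-)\,d\eta''(t)\Big].$$

We can now prove the main result.

**Theorem 12.** *Assume (H1)–(H3). Let $(\xi^*,\alpha^*)$ be optimal for Problem II and satisfy (H4). Put*
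$$p'=\frac{24L}{24L-\kappa}>1+\frac\kappa{24L}.$$
*Then there are $h_0\in\mathbb R^n$ and $h_1\ge0$ with $|h_0|^2+h_1^2=1$, and adapted increasing processes $\eta_1,\dots,\eta_I$, with the following properties.*

*(i) Each $\eta_i(T)$ belongs to $L^{p'}$, and (14) has a unique solution $\pi\in\mathcal S^{p'}$.*

*(ii) For each $i$, $\int_{[0,T]}c_i(t,X^*(t))\,d\eta_i(t)=0$ a.s.*

*(iii) Almost surely,*
$$\big\langle\pi_1(T)+\Phi_x(\xi^*)^\top\pi_2(T)+h_1\psi_x(\xi^*),\ \zeta\big\rangle\ge0\quad\text{for all }\zeta\in T_K(\xi^*).$$

*(iv) For almost every $(t,\omega)$,*
$$H(t,\Theta^*(t),\alpha^*(t),\pi(t-))=\min_{\alpha\in A}H(t,\Theta^*(t),\alpha,\pi(t-)).$$

*Proof.* Take $h_0,h_1,C_*$ from Theorem 10. Note that $p'$ is conjugate to $p$.

*Step 1: separation.* Let $\mathcal D$ be the space of bounded, measurable, càdlàg processes with values in $\mathbb R^I$. Put $\mathcal N(W)=C_*\|\max_i\sup_tW_i(t)^+\|_p$. Let $\mathcal C\subset\mathbb R\times\mathcal D$ consist of the nonnegative multiples of the pairs
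$$\big(\langle h_0,\hat x(0)\rangle+h_1\hat J,\ \hat c+\underline c\big)$$
arising from variations. Since variations form a convex set, $\mathcal C$ is a convex cone. Define
$$\phi(W)=\inf_{(s,Y)\in\mathcal C}\big[s+\mathcal N(W+Y)\big].$$
By (11), $-\mathcal N(-W)\le\phi(W)\le\mathcal N(W)$. Thus $\phi$ is finite and sublinear, and the Hahn–Banach theorem gives a linear $\Lambda\le\phi$. Since $\Lambda\le\mathcal N$, it is positive. Taking $W=-Y$ gives
$$\langle h_0,\hat x(0)\rangle+h_1\hat J+\Lambda(\hat c+\underline c)\ge0\tag{15}$$
for every variation. The variation $(0,\alpha^*)$ gives $\Lambda(\underline c)\ge0$. As $\underline c\le0$, we get $\Lambda(\underline c)=0$.

*Step 2: the multipliers.* Since $p<\infty$, dominated convergence shows that Lemma 11 applies to each coordinate of $\Lambda$. Let $\eta_i',\eta_i''$ be the resulting processes. Testing with processes that are constant in time gives $\|\eta_i'(T)+\eta_i''(T)\|_{p'}\le C_*$.

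Let $\eta_i$ be the sum of the dual optional projection of $\eta_i'$ and the dual predictable projection of $\eta_i''$. Each projection increases the $L^{p'}$ norm of the terminal value by at most the factor $p'$ [22, VI.100]. So $\eta_i(T)\in L^{p'}$.

The jump times of $\mu$ are exhausted by countably many totally inaccessible stopping times, and a predictable increasing process does not charge them. Hence
$$\Lambda(W)=\sum_i\mathbb E\int_{[0,T]}W_i\,d\eta_i$$
for every adapted $W\in\mathcal D$ that jumps only at these times. By (H3), this applies to $\hat c$ and $\underline c$. In particular, $\Lambda(\underline c)=0$ proves (ii).

The last term of (14) lies in $\mathcal S^{p'}$. The gradient of $H$ is uniformly Lipschitz in $\pi$ and belongs to $\mathcal M^2$ when $\pi=0$. Since $p'\le2$, locally square integrable martingales starting at zero satisfy $\mathbb E\sup_t|M(t)|^{p'}\le C\,\mathbb E\langle M\rangle_T^{p'/2}$. Picard iteration on successive short intervals now proves (i).

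*Step 3: duality.* Fix a variation and integrate by parts using (7) and (14). The common jumps of $\hat X$ and $\eta_i$ turn $\hat X(t-)$ into $\hat X(t)$ in the integral against $d\eta_i$. We obtain
$$\begin{aligned}
\langle\pi(t),\hat X(t)\rangle={}&\langle h_0,\hat x(0)\rangle+h_1\langle\gamma_y(y^*(0)),\hat y(0)\rangle+\sum_i\int_{[0,t]}\hat c_i\,d\eta_i\\
&+\int_0^t\big(h_1Dl^*\hat\Theta-\langle\pi,\Delta f\rangle\big)ds+M(t),
\end{aligned}$$
where $M$ is a local martingale starting at zero. Because $\hat X$, $\hat c_i$, and $\Delta f$ are bounded, all the other terms are dominated by an integrable random variable. So $M$ is a martingale.

Let $\Gamma=\pi_1(T)+\Phi_x(\xi^*)^\top\pi_2(T)+h_1\psi_x(\xi^*)$. Taking expectations at $T$ and using (15), we find
$$\mathbb E\langle\Gamma,\zeta\rangle+\mathbb E\int_0^T\big[H(t,\Theta^*,\nu,\pi)-H(t,\Theta^*,\alpha^*,\pi)\big]dt\ge0.\tag{16}$$

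*Step 4: pointwise conditions.* Suppose that (iii) fails. Measurable selection gives $\zeta\in T_K(\xi^*)$ with $|\zeta|\le1$ and $\langle\Gamma,\zeta\rangle<0$ on a set of positive probability. By Egorov's theorem, $\varpi_r(\zeta)\to0$ uniformly on a subset $\Omega'$ of positive probability. Then $(1_{\Omega'}\zeta,\alpha^*)$ is a variation that contradicts (16).

If (iv) fails, measurable selection gives a predictable $\alpha$ that strictly lowers $H$ on a set of positive $dt\otimes P$ measure and equals $\alpha^*$ elsewhere. The variation $(0,\alpha)$ contradicts (16). $\square$

**Corollary 13.** *Assume (H1)–(H3) and suppose that there are no running constraints. Then every optimal control satisfies (iii) and (iv) with $\eta=0$, $h_1\ge0$, and $(h_0,h_1)\ne0$. If $K$ is convex, then almost surely $\langle\Gamma,x-\xi^*\rangle\ge0$ for all $x\in K$.*

*Proof.* Take $c_i\equiv-2$. Then (H4) is void and (ii) forces $\eta=0$. For convex $K$, use $K-\xi^*\subset T_K(\xi^*)$. $\square$

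*Remark 14.* The last assertion is the conclusion of [8, Theorem 7], with its three cost multipliers equal. For nonconvex $K$, the corollary answers the question in [8, Remark 2] with a local condition, which gives no information at isolated points of $K$. As in [8], the case $h_1=0$ is not excluded.

## 3. Application: Stochastic LQ Control with Pathwise State Constraints

In this section $A$ is a point, $d=1$, $\bar\sigma=u$, and $\bar h=v$.

### 3.1. Floors on Both Components

Let $n=m=1$, $\Phi(x)=x$, and
$$f(\theta)=F_1X+F_2Z+\int_EF_3(e)U(e)\,\lambda(de).$$
The $F_j$ are deterministic $2\times2$ matrices, $F_3\in L^2_\lambda$, and the off-diagonal entries of $F_1$ are nonnegative. We minimize $\mathbb E[x(T)^2]+y(0)^2$ subject to
$$x(T)\ge0,\qquad x(t)\ge S_1(t),\qquad y(t)\ge S_2(t),$$
where the $S_i$ are adapted, càdlàg, and jump only at jump times of $\mu$.

For $\zeta^\circ=1$, the difference quotient of $X$ is $e^{(T-t)F_1}(1,1)^\top$. Both entries are at least $e^{-|F_1|T}$, so (H4) holds for every horizon. At any optimal control, Theorem 12 therefore gives $(h_0,h_1)\ne0$ and $\eta=(\eta_1,\eta_2)$, each component growing only when its floor is attained, such that
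$$d\pi=F_1^\top\pi\,dt+F_2^\top\pi\,dB+\int_EF_3^\top\pi(t-)\,d\tilde\mu-d\eta,\qquad\pi(0-)=(h_0,2h_1y^*(0)),$$
$$\pi_1(T)+\pi_2(T)+2h_1\xi^*\ge0,\quad\text{with equality on }\{\xi^*>0\}.$$

### 3.2. Sharpness

Take $T=1$, $n=2$, $x_0=0$, and $f=l=\Phi=\gamma=0$. Then $y=0$ and $x(t)=\mathbb E_t\xi$.

Put $t_j=1-2^{-j}$. For $j\ge1$, let $\Omega_j$ be an event of probability $\varepsilon_j\in(0,\frac12)$ determined by $B(t_{2j-1})-B(t_{2j-2})$. Define $N\in\{0,1,\dots\}$, which is a.s. finite, by $\{N\ge j\}=\Omega_1\cap\dots\cap\Omega_j$.

Let $\chi_j:[0,1]\to[0,1]$ be continuous, vanish outside $(t_{2j-1},t_{2j})$, and equal $1$ at exactly one point $\tau_j$. Let $e_j=(1,0)$ for even $j$ and $e_j=(0,1)$ for odd $j$. Set
$$c(t,x)=-1+\sum_{j=1}^N\chi_j(t)\big(1+\langle n_j,x\rangle\big),\qquad\psi(x)=|x|^2-1_{\{N=0\}}\langle e_0,x\rangle,$$
and let $K=\mathbb R^2$ on $\{N=0\}$. We consider two choices of the remaining data.

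| Case | $\varepsilon_j$ | $n_j$ | $K$ on $\{N\ge1\}$ |
|---|---|---|---|
| (a) | $\frac12-\kappa$, with $0<\kappa\le\frac14$ | $2e_j-e_{j-1}$ | $\{x:\lvert x\rvert\le1,\ \langle e_N,x\rangle\ge0\}$ |
| (b) | $\frac12\exp(-3^j)$ | $e_j$ | $\{x:\lvert x\rvert^2\le\langle e_N,x\rangle\}$ |

Both problems are convex and satisfy (H1)–(H3), and (5) holds with $L=3$. Here $\pi_2=0$ and $\pi_1=h_0+\int\nabla c\,d\eta$. Call $(h_0,h_1,\eta)$ a *multiplier* if $h_1\ge0$, $\eta$ is an adapted increasing process, and (ii) and (iii) hold. No integrability or normalization is required.

**Proposition 15.** *In both cases $\xi^*=0$ is the unique optimal control.*

*In case (a), (H4) holds with margin $\kappa$, and every nonzero multiplier has $\mathbb E[\eta(1)^{1+4\kappa}]=\infty$.*

*In case (b), the inequality in (H4) holds with a strictly positive random variable in place of $\kappa$, but the only multiplier is zero.*

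*Proof.* The control $0$ is feasible. For any feasible $\xi$, the constraint at $\tau_j$ gives
$$\mathbb E\big[1_{\{N\ge j\}}\langle n_j,\xi\rangle\big]\le0.\tag{17}$$
Since $\mathbb E\xi=0$, the cost is $J(\xi)=\mathbb E|\xi|^2+\mathbb E[1_{\{N\ge1\}}\langle e_0,\xi\rangle]$. In both cases $|\xi|\le1$ on $\{N\ge1\}$.

*Optimality.* In case (a), write $\varepsilon=\frac12-\kappa$ and $m_j=\mathbb E[1_{\{N\ge j\}}\langle e_{j-1},\xi\rangle]$. By (17) and the terminal constraint, $m_j\ge2m_{j+1}$. Hence $m_1\ge-2^j\varepsilon^{j+1}$ for every $j$. It follows that $m_1\ge0$ and $J(\xi)\ge\mathbb E|\xi|^2$.

In case (b), put instead $m_j=\mathbb E[\,|\xi|\mid N\ge j]$. By (17) and the terminal constraint,
$$\mathbb E\big[|\xi|^21_{\{N=j\}}\mid N\ge j\big]\le\varepsilon_{j+1}m_{j+1}.$$
The same bound holds with $\{N>j\}$ in place of $\{N=j\}$, because $|\xi|\le1$. So $m_j^2\le2\varepsilon_{j+1}m_{j+1}\le m_{j+1}$, and therefore
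$$m_1^{2^j}\le m_j^2\le\exp(-3^{j+1})\quad\text{for all }j.$$
Thus $m_1=0$ and $J(\xi)=\mathbb E|\xi|^2$. In both cases $0$ is the unique minimizer.

*The inward condition.* Take $r=\frac14$. The inequality $c^*(t)\ge-r$ means that $\chi_j(t)\ge\frac34$ for some $j\le N$. At such a time, $\Omega_1,\dots,\Omega_j$ are known and the later events are independent of $\mathcal F_t$.

In case (a), take $\zeta^\circ=e_{N+1}$. It lies in $K$, hence in $\mathcal T$. Given $N\ge j$, the number $N-j$ is even with probability $1/(1+\varepsilon)$. The difference quotient of $c$ is therefore
$$\chi_j(t)\langle n_j,\mathbb E_t\zeta^\circ\rangle=-\chi_j(t)\,\frac{1-2\varepsilon}{1+\varepsilon}\le-\kappa.$$

In case (b), take $\zeta^\circ=-e_{N+1}$. It is tangent to $K$ at $0$, and it lies in $\mathcal T$ because $(K,\zeta^\circ)$ takes finitely many values. The quotient is at most $-\frac34P(N-j\text{ is odd}\mid N\ge j)<0$, and only finitely many $j$ occur on each path.

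*The multipliers.* By (ii), $d\eta$ consists of masses $\Delta_j$ at the times $\tau_j$, $1\le j\le N$. On $\{N=0\}$, (iii) gives $h_0=h_1e_0$. On $\{N=j\}$ with $j\ge1$, it gives $\pi_1(\tau_j)\in\mathbb R_+e_j$.

This vector is $\mathcal F_{\tau_j}$-measurable, and $\Omega_{j+1}$ is independent of $\mathcal F_{\tau_j}$. So on all of $\{N\ge j\}$ we have $\pi_1(\tau_j)=s_je_j$, where $s_j\ge0$ is $\mathcal F_{\tau_j}$-measurable. With $s_0=h_1$,
$$s_je_j=s_{j-1}e_{j-1}+\Delta_jn_j\quad\text{on }\{N\ge j\}.\tag{18}$$

In case (a), (18) gives $\Delta_j=s_{j-1}$ and $s_j=2s_{j-1}$. Thus $\eta(1)=h_1(2^N-1)$, and a nonzero multiplier has $h_1>0$. Now $P(N=j)=(1-\varepsilon)\varepsilon^j$ and
$$2^{1+4\kappa}\varepsilon=2^{4\kappa}(1-2\kappa)\ge1,$$
because the logarithm of this expression is concave in $\kappa$ and vanishes at $0$ and $\frac14$. The moment of order $1+4\kappa$ is therefore infinite.

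In case (b), (18) gives $s_{j-1}=0$ on $\{N\ge j\}$. By the independence of $\Omega_j$, it follows that $s_{j-1}=0$ on $\{N\ge j-1\}$. As this holds for every $j$, the quantities $h_1$, $h_0$, and all $\Delta_j$ vanish. $\square$

For fixed $L=3$, the integrability that can be guaranteed beyond $L^1$ is thus exactly of order $\kappa$ as $\kappa\to0$; we do not claim that the constant $24$ is optimal. In particular, square integrable multipliers need not exist under running constraints. Case (b) shows that the uniformity in (H4) cannot simply be dropped, even if one accepts abnormal multipliers with no finite moments.
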